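\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\class}[1]{\textup{#1}}
\newcommand{\NS}{\textup{QMIP}^{\mathrm{ns}}(2,1)}
\newcommand{\PPT}{\textup{QMA}^{\mathrm{ppt}}}

\begin{document}

\title{\bf Two No-Signaling Quantum Provers, or One PPT Witness, Capture Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium value method places quantum complexity classes in \class{PSPACE} by solving their semidefinite programs in parallel. We determine the complexity of two standard constraints that it has not covered: no-signaling and positivity of the partial transpose (PPT).

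First, two-prover one-round quantum interactive proofs, in which the provers may apply any no-signaling channel, recognize exactly \class{EXP}. This holds with perfect completeness and exponentially small soundness error, and with only one quantum question, the other three messages being classical. If both questions are classical the class is \class{PSPACE}, even with quantum answers. Second, \class{QMA} with a witness promised to be PPT also equals \class{EXP}, with exponentially small two-sided error.

Hence, unless \class{PSPACE}=\class{EXP}, neither semidefinite program can be approximated in \class{NC} to any constant additive error below $1/2$. Unconditionally, we obtain channels that signal by an exponentially small amount and yet are almost perfectly distinguishable from every no-signaling channel.
\end{abstract}

\section{Introduction}\label{sec:intro}

The optimal acceptance probability of a quantum proof system is often the value of a semidefinite program (SDP) of exponential size, which gives an upper bound of \class{EXP}. The matrix multiplicative weight update method \cite{Kal07} improved this bound to \class{PSPACE} for \class{QIP(2)} and then for \class{QIP} \cite{JUW09,JJUW10}. Wu \cite{Wu10} organized these results around the following problem.
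\begin{center}
\underline{Feasibility Problem}\vspace{-3mm}
\begin{align*}
\text{ask whether:}\quad&\ip{A}{X}\ge c\\
\text{subject to:}\quad&\Psi(X)\le B,\quad X\text{ is a density operator.}
\end{align*}
\end{center}
For instances of small width, his equilibrium value method finds in parallel an operator $X$ that violates the constraints only slightly in trace norm. One must then convert $X$ into an exactly feasible solution. Uhlmann's theorem does this when $\Psi$ is a partial trace, and Gutoski and Wu \cite{GW13} extended the conversion to chains of partial traces. The main open problem of \cite{Wu10} is to understand which constraints can be treated in this way.

We answer this question for two constraints that are used throughout quantum information as tractable substitutes for locality and for separability. A channel $\Phi$ from questions $\mathcal Q_1\otimes\mathcal Q_2$ to answers $\mathcal A_1\otimes\mathcal A_2$ is \emph{no-signaling} \cite{BGNP01} if there are channels $\Phi_1,\Phi_2$ with
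\[
\tr_{\mathcal A_2}\circ\,\Phi=\Phi_1\circ\tr_{\mathcal Q_2},\qquad
\tr_{\mathcal A_1}\circ\,\Phi=\Phi_2\circ\tr_{\mathcal Q_1}.
\]
A bipartite state $\xi$ is \emph{PPT} if $\xi^\Gamma\ge0$, where $\Gamma$ is the transpose on the first system.

Each constraint defines a complexity class. In $\NS$, a polynomial-time quantum verifier sends one question to each of two provers, who apply any no-signaling channel and return the answers. In $\PPT$, the verifier receives a bipartite witness that is promised to be PPT. The restriction applies to honest and dishonest provers alike, and completeness and soundness must differ by at least an inverse polynomial.

The classical theory suggests that $\NS$ should be \class{PSPACE}. With classical messages, two no-signaling provers in one round give exactly \class{PSPACE} \cite{IKM09,Ito10}, and so do two competing teams of such provers \cite{Gut13}. The protocol of Kalai, Raz and Rothblum for \class{EXP} uses polynomially many provers \cite{KRR14}, while $O(\sqrt{\log n})$ provers with negligible soundness error stay in \class{PSPACE} \cite{HK20}. Moreover, quantum messages do not change the power of one prover \cite{JJUW10}, of competing provers \cite{GW07}, of unentangled provers \cite{KM03}, or of entangled provers \cite{RUV13}. Our first theorem breaks this pattern, provided that $\class{PSPACE}\ne\class{EXP}$.

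\begin{theorem}\label{thm:ns}
$\NS=\class{EXP}$. For every language in \class{EXP} and every polynomial $r$, there is such a proof system with completeness $1$ and soundness error $2^{-r(|x|)}$ in which the first question and both answers are classical.
\end{theorem}

\begin{theorem}\label{thm:ppt}
$\PPT=\class{EXP}$. For every language in \class{EXP} and every polynomial $r$, there is such a proof system with completeness $1-2^{-r(|x|)}$ and soundness error $2^{-r(|x|)}$.
\end{theorem}

To our knowledge, neither class was previously known to contain anything beyond \class{PSPACE}. The quantum question in Theorem~\ref{thm:ns} is exactly what takes the problem out of Wu's framework.

\begin{theorem}\label{thm:classical}
The subclass of $\NS$ in which both questions are classical, and the answers may be quantum, equals \class{PSPACE}.
\end{theorem}

For parallel algorithms we obtain one conditional and one unconditional consequence.

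\begin{cor}\label{cor:nc}
Assume $\class{PSPACE}\ne\class{EXP}$ and fix $\delta<1/2$. No \class{NC} algorithm, given a matrix $0\le R\le I$ on a bipartite space, approximates $\max\{\ip{R}{\xi}:\xi\text{ is a PPT state}\}$ to additive error $\delta$. The same holds for the no-signaling value of a two-prover one-round quantum game given by explicit matrices.
\end{cor}

\begin{cor}\label{cor:round}
For every $n$ there is a bipartite channel on $\mathrm{poly}(n)$ qubits with the following properties. Each of its two marginals is within diamond distance $2^{-n}$ of a constant channel. Its diamond distance from every no-signaling channel is at least $2-2^{-n}$.
\end{cor}

Theorems~\ref{thm:ns} and~\ref{thm:ppt} come from a single SDP. Its variable is an ensemble of states with two labels, such that neither label alone reveals anything about the state.

\begin{definition}
Let $\sigma_{ab}\ge0$, for $a,b\in\{0,1\}^k$, be operators on $N$ qubits, and let $D=2^N$. They form a \emph{blind ensemble} if there are probability distributions $p,p'$ such that
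\[
\sum_b\sigma_{ab}\le p(a)\,I/D\quad\text{for all }a,\qquad
\sum_a\sigma_{ab}\le p'(b)\,I/D\quad\text{for all }b.
\]
The ensemble is \emph{balanced} if these are equalities and $p(a),p'(b)\ge2^{-k-1}$ for all $a,b$.
\end{definition}

Balanced ensembles with uniform $p,p'$ are rescaled quantum magic squares \cite{DDN20}.

\begin{theorem}\label{thm:blind}
Let $L\in\class{EXP}$ and let $r$ be a polynomial. For each input $x$ there are $N,k\le\mathrm{poly}(|x|)$ and projections $R_{ab}$ on $N$ qubits, which can be measured exactly in polynomial time given $(x,a,b)$, such that:
\begin{itemize}
\item If $x\in L$, some balanced ensemble has $\sum_{a,b}\ip{R_{ab}}{\sigma_{ab}}=1$.
\item If $x\notin L$, every blind ensemble has $\sum_{a,b}\ip{R_{ab}}{\sigma_{ab}}\le2^{-r(|x|)}$.
\end{itemize}
\end{theorem}

The difficulty is that a measurement detects only violations of noticeable weight, and programs that tolerate small violations are the ones that Wu's method solves. We therefore let blindness do the testing. Given the label $a$, the state has exponentially small weight on every subspace of exponentially small relative dimension. We let $a$ and $b$ name two Clifford frames. In the first frame, any violation of a list of standard basis tests lies in such a subspace. In the second, the same is true of a list of Hadamard basis tests. Together the two lists impose an exponentially large linear system on the amplitudes of the state, with exponential precision. Blindness also bounds the individual amplitudes. Finally, we show that finding bounded solutions of such a system is \class{EXP}-hard with a very large gap.

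Several ingredients have earlier sources. The arithmetization is standard \cite{BFL91,GKR08}. Following a long computation through random points of its low-degree extension is the idea behind \cite{FK97,KRR14}. Our unknowns are amplitudes rather than probabilities, so we make that argument reversible using Bennett's pebbling strategy \cite{Ben89}. Ma and Natarajan \cite{MN25} showed that tests in two bases suffice for $\class{QMA}_1$. The no-signaling protocol uses the quantum one-time pad \cite{AMTW00}. The PPT protocol uses the twisted swap operator of \cite{HPHH08} and a parity construction similar to the reduction of string to bit oblivious transfer \cite{BCR86}. A different failure of rounding for overlapping marginals is Collins's recent counterexample to simultaneous smoothing \cite{Col26}, which we do not use.

Section~\ref{sec:prelim} collects the facts we need. Section~\ref{sec:linear} constructs the linear system and Section~\ref{sec:blind} proves Theorem~\ref{thm:blind}. The no-signaling and PPT cases are treated in Sections~\ref{sec:ns} and~\ref{sec:ppt}, and open problems in Section~\ref{sec:open}. Theorem~\ref{thm:classical} is proved in Appendix~\ref{app:classical}.

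\section{Preliminaries}\label{sec:prelim}

\subsection{Useful Facts in Quantum Information}

We write $\ip AB=\tr(A^*B)$. The symbol $|x|$ denotes the length of the input, and $\mathrm{wt}(j)$ denotes the Hamming weight of a string $j$. Verifiers may use Hadamard, phase, CNOT and Toffoli gates. Let $P_\kappa$, for $\kappa\in\{0,1\}^{2N}$, be the Pauli operators on $N$ qubits.

\begin{fact}\label{fact:pauli}
For every operator $X$ on $N$ qubits, $\E_\kappa P_\kappa XP_\kappa^*=\tr(X)\,I/D$. If a measurement with operator $M$ is applied to one side of $N$ EPR pairs, the unnormalized state of the other side is $M^{\mathsf T}/D$.
\end{fact}

\begin{fact}[\cite{AG04,KS14}]\label{fact:clifford}
The Clifford group $\mathrm{Cl}_N$, taken modulo phases, has $2^{O(N^2)}$ elements. There is a polynomial-time computable bijection from $\{0,\dots,|\mathrm{Cl}_N|-1\}$ to $\mathrm{Cl}_N$. Its elements can be multiplied, compared and compiled into circuits in polynomial time.
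\end{fact}

\begin{lemma}\label{lem:upper}
$\NS$ and $\PPT$ are contained in \class{EXP}.
\end{lemma}

\begin{proof}
The acceptance probability is linear in the Choi matrix of the channel, or in the witness, and its coefficients can be computed in exponential time. The feasible set is defined by explicit linear and semidefinite constraints of exponential size. It has radius at most $2^{\mathrm{poly}(|x|)}$, and within its affine hull it contains a ball of radius $2^{-\mathrm{poly}(|x|)}$ around a multiple of the identity. So the ellipsoid method \cite{GLS88} approximates the optimum in exponential time.
\end{proof}

\subsection{Arithmetization}

We use the following standard lemma, which is proved in Appendix~\ref{app:arith}.

\begin{lemma}\label{lem:arith}
Let $L\in\class{EXP}$. For each input $x$ there are polynomial-time computable $m,d,\tau\le\mathrm{poly}(|x|)$ with the following property. Put $T=2^\tau$. Over every finite field $\F$ of characteristic two and size at least a constant, there are polynomials $f_0,\dots,f_T:\F^m\to\F$ of total degree at most $d$ such that:
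\begin{enumerate}
\item $f_0$ can be evaluated in time $\mathrm{poly}(|x|,\log|\F|)$.
\item In the same time, given $t\ge1$ and $z$, one can compute three points $z_1,z_2,z_3$, and one can compute $f_t(z)$ from the values $f_{t-1}(z_i)$.
\item $f_T(0)=1$ if and only if $x\in L$.
\end{enumerate}
\end{lemma}

\section{A Feasibility Problem with a Large Gap}\label{sec:linear}

\begin{definition}
A \emph{succinct system} is a Boolean circuit $B(c,j,v)$ with three input strings. It describes one equation for each $c$ in the unknowns $\phi(v)$:
\begin{equation}\label{eq:system}
\sum_{j,v}(-1)^{\mathrm{wt}(j)}B(c,j,v)\,\phi(v)=0 .
\end{equation}
The left side is called the \emph{residual} of the equation. The system is \emph{satisfiable} if it has a solution with all $\phi(v)\in\{1,-1\}$. It is \emph{$(\eta,\varepsilon)$-null} if the following holds for every map $\phi$ into a Hilbert space: whenever $\|\phi(v)\|\le1$ for all $v$ and all residuals have norm at most $\eta$, we have $\E_v\|\phi(v)\|^2\le\varepsilon$.
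\end{definition}

Suppose that each equation of a system is a signed sum of unknowns, and that the $i$th term of equation $c$ can be computed in polynomial time. Then the system has the form \eqref{eq:system}. Indeed, let $j$ consist of $i$ and one more bit, and let $B(c,j,v)=1$ when the $i$th term exists and equals $(-1)^{\mathrm{wt}(j)}\phi(v)$.

\begin{theorem}\label{thm:linear}
Let $L\in\class{EXP}$. Given $x$ and $\varepsilon\in(0,1)$, one can compute in time $\mathrm{poly}(|x|,\log(1/\varepsilon))$ a succinct system and a rational $\eta>0$ such that the system is satisfiable if $x\in L$ and is $(\eta,\varepsilon)$-null if $x\notin L$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:arith} with a field of size $q$, chosen so that
\[
\eta=\frac{d+1}{q-1}\qquad\text{satisfies}\qquad(7\cdot3^\tau+4)\,\eta\le\varepsilon/2 .
\]
We first construct a system with a $\{0,1\}$-valued intended solution, and we normalize it at the end.

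\medskip\noindent\emph{The equations.}
A \emph{claim} is a triple $(t,z,\alpha)$, and it is \emph{true} if $f_t(z)=\alpha$. There is an unknown $\mu(C)$ for each set $C$ of at most $\tau+5$ claims. We impose three kinds of equations.
\begin{enumerate}
\item[(E1)] $\mu(C)=\mu(C\cup\{E\})$ if $|C|\le\tau+4$ and the claim $E$ follows from $C$ in one step. This means either that $E=(0,z,f_0(z))$, or that $E=(t,z,\alpha)$, the set $C$ contains claims $(t-1,z_i,\alpha_i)$ at the three points of Lemma~\ref{lem:arith}, and $\alpha$ is the value computed from $\alpha_1,\alpha_2,\alpha_3$.
\item[(E2)] $\mu(C)=0$ if $C$ contains a claim $(T,0,\alpha)$ with $\alpha\ne1$.
\item[(E3)] Let $|C|\le\tau+3$, let $0\le t\le T$ and $z,y\in\F^m$, and let $g$ be a univariate polynomial of degree at most $d$. Write $E_s=(t,z+sy,g(s))$ for $s\in\F$. Then
\[
\sum_{s\ne0}\Big(\mu(C\cup\{E_s\})-\mu(C\cup\{E_s,E_0\})\Big)=\mu_1+\dots+\mu_d ,
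\]
where $\mu_1,\dots,\mu_d$ are new unknowns that occur only in this equation.
\end{enumerate}
All unknowns and equations have names of polynomial length, and the terms can be computed in polynomial time.

\medskip\noindent\emph{The case $x\in L$.}
Put $\mu(C)=1$ if every claim in $C$ is true, and $\mu(C)=0$ otherwise. Then (E1) and (E2) hold. The left side of (E3) vanishes unless all of $C$ is true and $E_0$ is false. In that case it counts the $s\neq0$ with $g(s)=f_t(z+sy)$. These two polynomials in $s$ differ at $0$, so the count is at most $d$. Hence there is a $\{0,1\}$-valued solution with $\mu(\emptyset)=1$.

\medskip\noindent\emph{The case $x\notin L$.}
Let the unknowns be vectors of norm at most $1$, with residuals of norm at most $\eta$. We show that
\begin{equation}\label{eq:empty}
\|\mu(\emptyset)\|\le(7\cdot3^\tau+3)\,\eta .
\end{equation}
Write $[t,z]$ for the true claim $(t,z,f_t(z))$. For $S\subseteq\{0,\dots,T\}$ and a set $C$ of claims, define
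\[
\nu(S;C)=\E\,\mu\big(C\cup\{[t,u_t]:t\in S\}\big),\qquad\nu(S)=\nu(S;\emptyset),
\]
where the points $u_t\in\F^m$ are independent and uniform.

Take (E3) with $g(s)=f_t(z+sy)$, average over $y$, and divide by $q-1$. For $s\ne0$ the point $z+sy$ is uniform, so
\[
\Big\|\E_u\Big(\mu(C\cup\{[t,u]\})-\mu(C\cup\{[t,u],[t,z]\})\Big)\Big\|\le\frac{d+\eta}{q-1}\le\eta .
\]
Include the other random claims in $C$ and average over them. This gives
\begin{equation}\label{eq:add}
\|\nu(S;C\cup\{[t,z]\})-\nu(S;C)\|\le\eta\qquad\text{if }t\in S\text{ and }|S|+|C|\le\tau+4 .
\end{equation}
Thus, in the presence of a random true claim about $f_t$, any true claim about $f_t$ can be added or removed at cost $\eta$.

Next let $t-1\in S$, $t\notin S$ and $|S|\le\tau+1$, and fix $z$. Add the three claims $[t-1,z_i]$ by \eqref{eq:add}, add $[t,z]$ by (E1), and remove the three claims by \eqref{eq:add}. Averaging over $z$, we get
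\begin{equation}\label{eq:pebble}
\|\nu(S\cup\{t\})-\nu(S)\|\le7\eta .
\end{equation}

We now apply Bennett's recursion. Suppose that $t\in S$, that $t+2^i\le T$, that $S$ does not meet the interval $(t,t+2^i]$, and that $|S|+i\le\tau+1$. We claim that
\[
\|\nu(S\cup\{t+2^i\})-\nu(S)\|\le7\cdot3^i\eta .
\]
For $i=0$ this is \eqref{eq:pebble}. For $i>0$ put $t'=t+2^{i-1}$ and $t''=t+2^i$. The case $i-1$ applies to each consecutive pair in the sequence $S$, $S\cup\{t'\}$, $S\cup\{t',t''\}$, $S\cup\{t''\}$, which proves the claim.

Finally, consider the sequence of vectors
\[
\mu(\emptyset),\qquad\nu(\{0\}),\qquad\nu(\{0,T\}),\qquad\nu(\{0,T\};\{[T,0]\}),\qquad0 .
\]
The consecutive distances are at most $\eta$ by (E1), $7\cdot3^\tau\eta$ by the claim, $\eta$ by \eqref{eq:add}, and $\eta$ by (E2), since $f_T(0)\ne1$. This proves \eqref{eq:empty}.

\medskip\noindent\emph{Normalization.}
Name the unknowns above by strings $v$ so long that at most an $\varepsilon/2$ fraction of all strings are names. Let $v_0$ be the name of $\mu(\emptyset)$. Substitute $(\phi(v)+\phi(v_0))/2$ for the unknown named $v$, and multiply each equation by $2$. For each string $v$ that is not a name, add the equation $\phi(v)=\phi(v_0)$.

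If $x\in L$, take $\phi=2\mu-1$ on the names and $\phi=1$ elsewhere. This is a $\pm1$ solution. If $x\notin L$, let $\|\phi(v)\|\le1$ for all $v$, with residuals at most $\eta$. The substituted unknowns have norm at most $1$, so \eqref{eq:empty} bounds $\phi(v_0)=\mu(\emptyset)$. Hence $\|\phi(v)\|\le\varepsilon/2$ whenever $v$ is not a name, and $\E_v\|\phi(v)\|^2\le\varepsilon$.
\end{proof}

\section{Blind Ensembles}\label{sec:blind}

Fix a succinct system $B$ and parameters $\eta,\varepsilon\in(0,1)$. In this section, ``polynomial'' refers to the size of $B$, $\log(1/\eta)$ and $\log(1/\varepsilon)$.

\subsection{Reduction to Tests in Two Bases}

Write $y=(c,j)$, and let $n_y$ and $n_v$ be the lengths of $y$ and $v$. Let $w(y,v)$ list the values of the gates of $B$. The gates have fan-in at most two and the last one is the output. We consider functions $\psi$ of the strings $(y,v,w)\in\{0,1\}^M$.

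A \emph{pattern} marks each of the $M$ positions as fixed to $0$, fixed to $1$, \emph{summed}, or \emph{free}. For each assignment to the free positions, adding up $\psi$ over all assignments to the summed positions gives a \emph{pattern sum}. We use the following polynomially many patterns.
\begin{enumerate}
\item[(P1)] For each gate, and each assignment to its inputs and output that violates it, fix these bits. All other positions are free.
\item[(P2)] For each bit of $y$, sum over this bit and over all of $w$. All other positions are free.
\item[(P3)] Leave $c$ free, fix the output gate to $1$, and sum over everything else.
\end{enumerate}
For a map $\phi$, define
\[
\psi_\phi(y,v,w)=\begin{cases}(-1)^{\mathrm{wt}(y)}\phi(v)&\text{if }w=w(y,v),\\0&\text{otherwise.}\end{cases}
\]
The pattern sums (P1) and (P2) of $\psi_\phi$ vanish. Its pattern sums (P3) are the residuals of $\phi$, up to sign.

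We now make every pattern sum appear as an amplitude. Let $\ell=\lceil\log_2(M/\varepsilon)\rceil$. Replace each of the $M$ bits by a \emph{block} of $\ell+2$ qubits, consisting of a \emph{flag}, a \emph{value bit} and an $\ell$-bit \emph{pad}. The encoding is the linear map
\[
J\ket\beta=\ket{0,\beta,0^\ell}-2^{-\ell-1}\sum_{\beta'\in\{0,1\},\ \gamma\in\{0,1\}^\ell}\ket{1,\beta',\gamma},\qquad\beta\in\{0,1\}.
\]
Let $\K$ be the register of all $M(\ell+2)$ qubits. The value bits at the positions of $v$ are called the \emph{$v$-bits}. We define four kinds of projections on $\K$.
\begin{itemize}
\item The \emph{$Z$-tests} project onto subcubes of standard basis strings. For each block and each bit of its pad, there is the subcube where the flag is $0$ and this bit is $1$. For each pattern, there is the subcube where the flags are $1$ exactly at the summed positions, and the value bits at the fixed positions are as prescribed.
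\item The \emph{$X$-tests} project one block onto $\ket+^{\otimes(\ell+2)}$.
\item $Q_v$ projects onto the strings in which all flags are $0$ and the $v$-bits equal $v$.
\item $\Lambda$ is the tensor product, over all blocks, of $\proj0\otimes I+\proj1\otimes\proj+^{\otimes(\ell+1)}$.
\end{itemize}
A \emph{test} is a $Z$-test or an $X$-test.

\begin{lemma}\label{lem:complete}
If $B$ is satisfiable, there is a unit vector $\Omega\in\K$ such that every test annihilates $\Omega$, $\Lambda\Omega=\Omega$, and $\|Q_v\Omega\|$ does not depend on $v$.
\end{lemma}

\begin{proof}
Let $\phi$ be a $\pm1$ solution, and let $\Omega$ be the normalization of $J^{\otimes M}\psi_\phi$. The entries of $J\ket\beta$ add up to zero, so the $X$-tests annihilate $\Omega$. The form of $J$ also gives $\Lambda\Omega=\Omega$, and shows that unflagged blocks have zero pad. Each amplitude in the subcube of a pattern is a multiple of a pattern sum of $\psi_\phi$, and so vanishes. Finally, $\|Q_v\Omega\|^2$ is proportional to $|\phi(v)|^2=1$.
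\end{proof}

\begin{lemma}\label{lem:sound}
There is a polynomially bounded $h$ for which the following holds. Suppose that $B$ is $(\eta,\varepsilon)$-null. Let $\rho\ge0$ be an operator on $\K$ such that $\tr\rho\le1$, $\ip\Pi\rho\le2^{-h}$ for every test $\Pi$, and $\ip{Q_v}\rho\le2^{-n_v}$ for every $v$. Then $\ip\Lambda\rho\le7\varepsilon$.
\end{lemma}

\begin{proof}
Regard a purification of $\rho$ as a function $\Psi$ from the basis strings of $\K$ to a Hilbert space. Call a quantity \emph{negligible} if its norm is at most $2^{O(M\ell)}2^{-h/2}$, with an absolute implied constant. A sum of $2^{O(M\ell)}$ negligible terms is negligible. We take $h$ to be a sufficiently large constant multiple of $M\ell+\log(1/\eta)$. Then each negligible quantity below is at most $\min(\eta,2^{-\ell})/10$.

Every entry of $\Psi$ in a $Z$-test is negligible. By the $X$-tests, the sum of $\Psi$ over one block, with the other blocks fixed, is negligible. Drop from this sum the entries with flag $0$ and nonzero pad. Displaying only the block in question, we obtain
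\begin{equation}\label{eq:star}
\Psi(0,0,0^\ell)+\Psi(0,1,0^\ell)=-\sum_{\beta,\gamma}\Psi(1,\beta,\gamma)+\text{negligible}.
\end{equation}

Let $\psi$ be the restriction of $\Psi$ to the strings whose flags and pads are all zero. Given a pattern sum of $\psi$, apply \eqref{eq:star} to its summed positions one after another. Up to a sign and a negligible error, the result is a sum of entries in the subcube of that pattern. Hence all pattern sums of $\psi$ are negligible.

Put $\lambda=2\cdot2^{-(n_y+n_v)/2}$ and $\phi(v)=\psi(0,v,w(0,v))/\lambda$. By (P1), $\psi(y,v,w)$ is negligible unless $w=w(y,v)$. By (P2), flipping one bit of $y$ therefore changes the sign of $\psi(y,v,w(y,v))$, up to a negligible error. It follows that $\psi-\lambda\psi_\phi$ is negligible. By (P3), the residuals of $\phi$ are then negligible, and so have norm at most $\eta$.

The part of $\lambda\psi_\phi$ with a given $v$ has norm $2\cdot2^{-n_v/2}\|\phi(v)\|$. The hypothesis on $Q_v$ thus gives $\|\phi(v)\|\le1/2+\text{negligible}\le1$. Since $B$ is null,
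\[
\|\lambda\psi_\phi\|^2=4\E_v\|\phi(v)\|^2\le4\varepsilon .
\]
Let $\Lambda_0$ project onto the strings with all flags $0$. The vector $\Lambda_0\Psi$ differs negligibly from $\psi$, so $\|\Lambda_0\Psi\|^2\le5\varepsilon$.

For $1\le i\le M$, let $\Lambda_i$ be $\proj1\otimes\proj+^{\otimes(\ell+1)}$ acting on block $i$. By \eqref{eq:star},
\[
\|\Lambda_i\Psi\|\le2^{-(\ell+1)/2}\sqrt2\,\|\Psi\|+\text{negligible},
\]
so $\|\Lambda_i\Psi\|^2\le2\cdot2^{-\ell}\le2\varepsilon/M$. The lemma follows because $\Lambda\le\Lambda_0+\sum_{i=1}^M\Lambda_i$.
\end{proof}

\subsection{Enforcing the Tests}

Repeat tests if necessary, so that there are $g$ tests of each kind. Add a register $\Y=\Y_1\otimes\dots\otimes\Y_g$, where each $\Y_i$ has $h$ qubits. Let $N$ be the number of qubits of $\K\otimes\Y$.

We define two families of Clifford circuits on $\K\otimes\Y$. Each is indexed by a \emph{seed}, which lists all the binary strings and matrices that occur in the circuit. The circuit $C_1(u)$ performs the following steps.
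\begin{enumerate}
\item Apply Pauli $Z$ to a subset of the qubits of $\K$ given by the seed.
\item For each $i$, let the $i$th $Z$-test be the subcube $\{s:s|_{S_i}=\pi_i\}$. Controlled on the string $s$ in $\K$, add $G_i(s|_{S_i}\oplus\pi_i)$ to $\Y_i$. Here $G_i$ is an $h\times|S_i|$ binary matrix given by the seed.
\item Add $G_0f$ to the $v$-bits, where $f$ is the vector of flags and $G_0$ is a binary matrix given by the seed.
\item Add a string given by the seed to the qubits of $\K$ other than the $v$-bits.
\end{enumerate}
The circuit $C_2(u')$ first applies a Hadamard gate to every qubit of $\K$, which turns the $X$-tests into subcubes. It then performs steps 1 and 2 for these subcubes, and adds a string given by the seed to all of $\K$.

\begin{lemma}\label{lem:twirl}
Let $\Omega$ be as in Lemma~\ref{lem:complete}, and put $\omega=\Omega\Omega^*\otimes\proj0_\Y$. Then, for uniformly random seeds,
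\[
\E_uC_1(u)\,\omega\,C_1(u)^*=\E_{u'}C_2(u')\,\omega\,C_2(u')^*=I/D .
\]
\end{lemma}

\begin{proof}
Consider $C_1$. Step 1 turns $\Omega$ into a mixture of basis strings $s$, and each of them lies outside every $Z$-test. Thus $s|_{S_i}\oplus\pi_i\ne0$ for all $i$, and step 2 makes $\Y$ uniform and independent of $s$. If $f\ne0$, step 3 makes the $v$-bits uniform. Conditioned on $f=0$ they are already uniform, because $\|Q_v\Omega\|$ is constant. Step 4 makes the remaining bits uniform and independent of everything else. For $C_2$, the register $\Y$ becomes uniform for the same reason, and the last step randomizes all of $\K$.
\end{proof}

\begin{lemma}\label{lem:small}
For every seed $u$, for the $i$th $Z$-test $\Pi_i$, and for every $v$,
\begin{align*}
C_1(u)\,(\Pi_i\otimes\proj0_\Y)\,C_1(u)^*&\le\proj0_{\Y_i}\otimes I,\\
C_1(u)\,(Q_v\otimes\proj0_\Y)\,C_1(u)^*&\le\proj v_{v\textup{-bits}}\otimes I .
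\end{align*}
The first inequality also holds for $C_2(u')$ and the $i$th $X$-test.
\end{lemma}

\begin{proof}
Both sides are projections, so it suffices to compare their ranges. On the $i$th subcube, nothing is added to $\Y_i$. When $f=0$, nothing is added to the $v$-bits.
\end{proof}

The right sides in Lemma~\ref{lem:small} do not depend on the seed, and their traces are $2^{-h}D$ and $2^{-n_v}D$.

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Take the system of Theorem~\ref{thm:linear} with $\varepsilon=2^{-r(|x|)-3}$. Let $k_1=\lceil\log_2|\mathrm{Cl}_N|\rceil$. Reduction modulo $|\mathrm{Cl}_N|$, followed by the bijection of Fact~\ref{fact:clifford}, gives a surjection $V:\{0,1\}^{k_1}\to\mathrm{Cl}_N$. Its fibers have size at most $2^{k_1+1}/|\mathrm{Cl}_N|$.

The labels have the form $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Here $a_1,b_1\in\{0,1\}^{k_1}$, and $a_2\oplus b_2$ is read as a pair of seeds $(u,u')$. Call $(a,b)$ \emph{valid} if
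\[
V(a_1)\,C_1(u)=V(b_1)\,C_2(u')\qquad\text{in }\mathrm{Cl}_N ,
\]
and in that case denote this element by $U_{ab}$. Define
\[
R_{ab}=U_{ab}\,(\Lambda\otimes\proj0_\Y)\,U_{ab}^*
\]
for valid pairs, and $R_{ab}=0$ otherwise. To measure $R_{ab}$, check validity and apply $U_{ab}^*$. Then measure $\Y$ and the flags in the standard basis, and the rest of each flagged block in the Hadamard basis.

\medskip\noindent\emph{The case $x\in L$.}
Choose $U\in\mathrm{Cl}_N$, $u$, $u'$ and $a_2$ independently and uniformly, and put $b_2=a_2\oplus(u,u')$. Choose $a_1$ uniformly from the fiber of $UC_1(u)^{-1}$, and $b_1$ uniformly from the fiber of $UC_2(u')^{-1}$. The pair $(a,b)$ is valid and $U_{ab}=U$. Put
\[
\sigma_{ab}=\Pr[a,b]\;U_{ab}\,\omega\,U_{ab}^* .
\]
Since $\Lambda\Omega=\Omega$, we have $\sum_{a,b}\ip{R_{ab}}{\sigma_{ab}}=1$.

For any fixed seeds, $UC_1(u)^{-1}$ is uniform in $\mathrm{Cl}_N$. Hence $a$ is independent of the seeds, and Lemma~\ref{lem:twirl} gives
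\[
\sum_b\sigma_{ab}=\Pr[a]\;V(a_1)\Big(\E_uC_1(u)\,\omega\,C_1(u)^*\Big)V(a_1)^*=\Pr[a]\;I/D .
\]
The bound on the fibers gives $\Pr[a]\ge2^{-k-1}$. The same argument applies to $b$, so the ensemble is balanced.

\medskip\noindent\emph{The case $x\notin L$.}
Let $(\sigma_{ab})$ be a blind ensemble. Define an operator on $\K$ by
\[
\rho=\sum_{(a,b)\text{ valid}}\bra0_\Y\,U_{ab}^*\,\sigma_{ab}\,U_{ab}\,\ket0_\Y .
\]
Then $\rho\ge0$, $\tr\rho\le1$ and $\ip\Lambda\rho=\sum_{a,b}\ip{R_{ab}}{\sigma_{ab}}$. For the $i$th $Z$-test, write $U_{ab}=V(a_1)C_1(u)$ and apply Lemma~\ref{lem:small}:
\[
\ip{\Pi_i}\rho\le\sum_a\Big\langle V(a_1)\big(\proj0_{\Y_i}\otimes I\big)V(a_1)^*,\ \sum_b\sigma_{ab}\Big\rangle\le\sum_ap(a)\,2^{-h}=2^{-h}.
\]
In the same way $\ip{Q_v}\rho\le2^{-n_v}$. For the $X$-tests, write $U_{ab}=V(b_1)C_2(u')$ and sum over $a$ first. All hypotheses of Lemma~\ref{lem:sound} hold, so $\ip\Lambda\rho\le7\varepsilon\le2^{-r(|x|)}$.
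\end{proof}

\section{No-Signaling Case}\label{sec:ns}

The verifier lets the provers steer its half of some EPR pairs. It shares the other half between them in such a way that neither prover has access to it alone.
\begin{enumerate}
\item Prepare $N$ EPR pairs, choose $\kappa\in\{0,1\}^{2N}$ uniformly, and apply $P_\kappa$ to the second halves.
\item Send $\kappa$ to the first prover and the second halves to the second prover.
\item Receive $a$ and $b$, measuring the answers in the standard basis. Measure $R_{ab}$ on the first halves, and accept if this outcome occurs.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
For each $\kappa$, a strategy induces a measurement $\{M^\kappa_{ab}\}$ on the second question. By Fact~\ref{fact:pauli}, the acceptance probability is $\sum_{a,b}\ip{R_{ab}}{\sigma_{ab}}$, where
\[
\sigma_{ab}=\frac1D\E_\kappa\big(P_\kappa^*M^\kappa_{ab}P_\kappa\big)^{\mathsf T}.
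\]
If the strategy is no-signaling, then $\sum_bM^\kappa_{ab}=p(a|\kappa)I$ for some distributions $p(\cdot|\kappa)$, and $\sum_aM^\kappa_{ab}=M_b$ does not depend on $\kappa$. By Fact~\ref{fact:pauli},
\[
\sum_b\sigma_{ab}=\Big(\E_\kappa p(a|\kappa)\Big)\frac ID,\qquad\sum_a\sigma_{ab}=\frac{\tr M_b}D\cdot\frac ID .
\]
So the ensemble is blind, and Theorem~\ref{thm:blind} gives soundness.

If $x\in L$, take the balanced ensemble of Theorem~\ref{thm:blind}. The provers' channel reads $\kappa$ in the standard basis and then performs the measurement
\begin{equation}\label{eq:honest}
M^\kappa_{ab}=D\,P_\kappa\,\sigma_{ab}^{\mathsf T}\,P_\kappa^* .
\end{equation}
We have $\sum_bM^\kappa_{ab}=p(a)I$ and $\sum_aM^\kappa_{ab}=p'(b)I$. Both marginals of this channel are therefore constant, and it is no-signaling. It reproduces the given ensemble, so the verifier accepts with probability $1$. Lemma~\ref{lem:upper} gives the reverse containment.
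\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Let $\varepsilon=\eta=2^{-n-4}$. Apply the construction to the system $\phi(0)=0$, $\phi(1)=0$, which is $(\eta,\varepsilon)$-null. Every no-signaling channel is accepted with probability at most $7\varepsilon$.

Now form $\Omega$, the ensemble $(\sigma_{ab})$ and the operators \eqref{eq:honest} from the non-solution $\phi\equiv1$. The only conclusion of Lemma~\ref{lem:complete} that fails concerns the test (P3), and every string in that test has a flag equal to $1$. Since $\|J\|^2=1+2^{-\ell}$, the strings with some flag equal to $1$ have total weight at most $1-(1+2^{-\ell})^{-M}\le\varepsilon$ in $\Omega$. The proof of Lemma~\ref{lem:twirl} then gives
\[
\sum_aM^\kappa_{ab}=p'(b)I,\qquad\sum_bM^\kappa_{ab}\ge(1-\varepsilon)\,p(a)I .
\]
So \eqref{eq:honest} defines a channel. Its second marginal is constant, and its first marginal is within diamond distance $2\varepsilon$ of a constant channel. It is accepted with probability $1$. Hence its diamond distance from every no-signaling channel is at least $2(1-7\varepsilon)$.
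\end{proof}

\section{PPT Case}\label{sec:ppt}

We encode a blind ensemble in a bipartite state using two components. The first stores the $N$-qubit state so that the PPT condition bounds its weight on every subspace. The second stores the two labels so that the PPT condition is sensitive to each of them, but almost insensitive to their correlation.

\subsection{Encoding the State}

For $\kappa\in\{0,1\}^{2N}$, define the orthonormal bipartite vectors
\[
\ket{\Phi_\kappa}=\frac1D\sum_{i\in\{0,1\}^{2N}}(-1)^{\kappa\cdot i}\ket{i,i}.
\]
Give $N$ further qubits to the second party, and for an operator $X$ on $N$ qubits put
\[
\mathcal T(X)=\sum_\kappa\proj{\Phi_\kappa}\otimes P_\kappa XP_\kappa^* .
\]
This operator acts on a space of dimension $D^5$. The map $\mathcal T$ preserves products and adjoints, and $\tr\mathcal T(X)=D^2\tr X$.

\begin{lemma}\label{lem:T}
The operator $\mathcal T(I)$ is a projection that is diagonal in the standard basis. If $X\ge0$, then $\|\mathcal T(X)^\Gamma\|\le\tr(X)/D$.
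\end{lemma}

\begin{proof}
Put $X_s=\E_\kappa(-1)^{\kappa\cdot s}P_\kappa XP_\kappa^*$. Then
\[
\mathcal T(X)=\sum_{i,j}\ket{i,i}\bra{j,j}\otimes X_{i\oplus j},\qquad
\mathcal T(X)^\Gamma=\sum_{i,j}\ket{j,i}\bra{i,j}\otimes X_{i\oplus j}.
\]
For $X=I$, only the terms with $i=j$ remain. The second matrix has one block in each block row and each block column, so its norm is $\max_s\|X_s\|$. For $X\ge0$, Fact~\ref{fact:pauli} gives $\pm X_s\le X_0=\tr(X)I/D$.
\end{proof}

\subsection{Encoding the Labels}

Let $q\ge4$ be a power of two, to be chosen below. A \emph{cell} is a bipartite system with basis $\ket{y,z}$, where $y,z\in\F_q^2$. It has dimension $q^4$.

\begin{lemma}\label{lem:cell}
There are commuting Hermitian unitaries $F,G$ on a cell, which can be measured exactly in time $\mathrm{poly}(\log q)$, such that:
\begin{enumerate}
\item $F^\Gamma$ and $G^\Gamma$ are unitary.
\item $|(FG)^\Gamma|=q\sum_y\proj{y,y}$, which has trace $q^3$.
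\item The traces of $F$, $G$ and $FG$ have absolute value at most $q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in\F_q$ define
\[
S_\lambda\ket{y,z}=\ket{y+\lambda(y+z),\ z+\lambda(y+z)},\qquad
\Theta\ket{y,z}=(-1)^{\mathrm{tr}(y_1z_2+y_2z_1)}\ket{y,z},
\]
where $\mathrm{tr}:\F_q\to\F_2$ is the field trace. Since $S_\lambda$ preserves $y+z$, we have $S_\lambda S_{\lambda'}=S_{\lambda+\lambda'}$. In particular $S_\lambda^2=I$. The operator $S_1$ is the swap. The form $y_1z_2+y_2z_1$ is bilinear and alternating, and expanding it shows that $S_\lambda$ preserves it. Hence $S_\lambda$ commutes with $\Theta$.

Fix $\lambda\notin\{0,1\}$ and put $F=S_\lambda$ and $G=S_{1+\lambda}\Theta$. These are commuting Hermitian unitaries, and each can be measured by a Hadamard test. None of $S_\lambda$, $S_{1+\lambda}$, $S_1$ fixes a pair with $y\ne z$, which gives item 3.

Write $S_\lambda\ket{y,z}=\ket{y',z'}$. The partial transpose sends $\ket{y',z'}\bra{y,z}$ to $\ket{y,z'}\bra{y',z}$. Both $(y,z)\mapsto(y,z')$ and $(y,z)\mapsto(y',z)$ are bijections, because $1+\lambda\ne0$. So $F^\Gamma$ is a permutation matrix. In the same way $G^\Gamma$ is a signed permutation matrix, because $\lambda\ne0$. Finally,
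\[
(FG)^\Gamma=\sum_{y,z}(-1)^{\mathrm{tr}(y_1z_2+y_2z_1)}\ket{y,y}\bra{z,z}.
\]
The exponent is a nondegenerate bilinear form over $\F_2$. So the coefficients form a Hadamard matrix of order $q^2$, which gives item 2.
\end{proof}

Take $k^2$ cells indexed by pairs $(i,j)$, with total dimension $D'=q^{4k^2}$. Measure $F$ and $G$ on each cell, with outcomes $(-1)^{a_{ij}}$ and $(-1)^{b_{ij}}$. Define the labels by $a_i=\bigoplus_ja_{ij}$ and $b_j=\bigoplus_ib_{ij}$. The projection onto the outcome $(a,b)$ is
\[
\Pi_{ab}=4^{-k}\sum_{s,t\in\{0,1\}^k}(-1)^{s\cdot a+t\cdot b}\,W_{st},\qquad W_{st}=\bigotimes_{i,j}F^{s_i}G^{t_j}.
\]
Put $\Pi_a=\sum_b\Pi_{ab}$ and $\Pi'_b=\sum_a\Pi_{ab}$. We need two properties.

First, $\Pi_a$ is a sum of tensor products of the operators $(I\pm F)/2$, and $\Pi'_b$ is a sum of tensor products of the operators $(I\pm G)/2$. By item 1 of Lemma~\ref{lem:cell},
\begin{equation}\label{eq:visible}
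\Pi_a^\Gamma\ge0,\qquad(\Pi'_b)^\Gamma\ge0 .
\end{equation}
Second, if $s\ne0$ and $t\ne0$, then some cell has $s_i=t_j=1$. By items 1 and 2,
\begin{equation}\label{eq:hidden}
|W_{st}^\Gamma|\text{ is diagonal and }\tr|W_{st}^\Gamma|\le D'/q\qquad(s\ne0,\ t\ne0).
\end{equation}

\subsection{The Proof System}

The verifier measures the cells to obtain $(a,b)$. It measures $\kappa$ using the vectors $\ket{\Phi_\kappa}$, and rejects if the state lies outside their span. It then undoes $P_\kappa$ on the $N$ remaining qubits and measures $R_{ab}$. The accepting projection is
\[
R=\sum_{a,b}\mathcal T(R_{ab})\otimes\Pi_{ab}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:ppt}]
\emph{The case $x\notin L$.} Let $\xi$ be a PPT state. Define $\sigma_{ab}\ge0$ by
\[
\tr(X\sigma_{ab})=\tr\big((\mathcal T(X)\otimes\Pi_{ab})\,\xi\big)\qquad\text{for all }X .
\]
The acceptance probability is $\sum_{a,b}\ip{R_{ab}}{\sigma_{ab}}$. The numbers $p(a)=\ip{I\otimes\Pi_a}{\xi}$ form a probability distribution. For $X\ge0$, Lemma~\ref{lem:T}, \eqref{eq:visible} and $\xi^\Gamma\ge0$ give
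\[
\sum_b\tr(X\sigma_{ab})=\ip{\mathcal T(X)^\Gamma\otimes\Pi_a^\Gamma}{\xi^\Gamma}\le\frac{\tr X}D\,\ip{I\otimes\Pi_a^\Gamma}{\xi^\Gamma}=\frac{\tr X}D\,p(a).
\]
Thus $\sum_b\sigma_{ab}\le p(a)I/D$, and the same argument applies to the label $b$. The ensemble is blind, so Theorem~\ref{thm:blind} gives soundness.

\medskip\noindent\emph{The case $x\in L$.} Take the balanced ensemble of Theorem~\ref{thm:blind}, and put $\hat\sigma_{st}=\sum_{a,b}(-1)^{s\cdot a+t\cdot b}\sigma_{ab}$. Define
\[
\xi_0=\frac{4^k}{D^2D'}\sum_{a,b}\mathcal T(\sigma_{ab})\otimes\Pi_{ab}
=\frac1{D^2D'}\sum_{s,t}\mathcal T(\hat\sigma_{st})\otimes W_{st}.
\]
The first expression shows that $\xi_0\ge0$. Each $\sigma_{ab}$ is supported in the range of $R_{ab}$, so $R\xi_0=\xi_0$. By item 3 of Lemma~\ref{lem:cell}, $4^k\tr\Pi_{ab}\ge(1-4^k/q^2)D'$. Hence $\tr\xi_0\ge1-4^k/q^2$.

Since the ensemble is balanced, the terms of the second expression with $s=0$ or $t=0$ add up to
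\[
\frac{\mathcal T(I)}{D^3D'}\otimes\Big(\sum_a\big(2^kp(a)-\tfrac12\big)\Pi_a+\sum_b\big(2^kp'(b)-\tfrac12\big)\Pi'_b\Big).
\]
All coefficients here are nonnegative. By Lemma~\ref{lem:T} and \eqref{eq:visible}, this operator has a positive semidefinite partial transpose.

For the other terms, Lemma~\ref{lem:T} gives $\|\mathcal T(\hat\sigma_{st})^\Gamma\|\le\sum_{a,b}\tr(\sigma_{ab})/D\le1$. Therefore $\xi_0^\Gamma\ge-\zeta$, where
\[
\zeta=\frac1{D^2D'}\sum_{s\ne0,\ t\ne0}I\otimes|W_{st}^\Gamma| .
\]
By \eqref{eq:hidden}, $\zeta=\zeta^\Gamma\ge0$ and $\tr\zeta\le4^kD^3/q$. So $\xi=(\xi_0+\zeta)/\tr(\xi_0+\zeta)$ is a PPT state.

Choose $q=4^kD^3\,2^{r(|x|)+1}$. The witness then has polynomially many qubits, and $\tr\xi_0\ge1/2$. It is rejected with probability at most $2\tr\zeta\le2^{-r(|x|)}$. Lemma~\ref{lem:upper} gives the reverse containment.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
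Take either proof system with error less than $1/2-\delta$. The matrices that describe its verifier are products of polynomially many explicit matrices of exponential size, so they can be computed from $x$ in \class{NC(poly)}. Composing this computation with an \class{NC} approximation algorithm would decide any language of \class{EXP} in \class{NC(poly)}, which equals \class{PSPACE} \cite{Bor77}.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

The no-signaling and PPT programs have fixed feasible regions and bounded objectives, as the program for \class{QIP} does. Nevertheless their succinct versions are \class{EXP}-hard with an almost maximal gap. For two no-signaling provers in one round, the boundary of the equilibrium value method is now known. It applies when both questions are classical. A single quantum question defeats every parallel algorithm, unless \class{PSPACE}=\class{EXP}.

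Several questions remain. Our honest PPT witness is not claimed to be separable, so Theorem~\ref{thm:ppt} gives no lower bound for \class{QMA(2)}. Does the theorem survive if the witness must also have a symmetric extension, as in the higher levels of the hierarchy of \cite{DPS04}? Can it be given perfect completeness? Finally, our reductions have quasipolynomial size when scaled down to polynomial time. We do not know whether the problems of Corollary~\ref{cor:nc} are \class{P}-hard under logarithmic-space reductions.

\appendix

\section{Proof of Lemma~\ref{lem:arith}}\label{app:arith}

View a one-tape exponential-time machine for $L$ as a cellular automaton on a cycle of $2^s$ cells, where $s\le\mathrm{poly}(|x|)$. Identify its constant-size alphabet with a subset of $\F$. We may assume that after $2^s$ steps, cell $0$ holds the symbol $1$ exactly when $x\in L$. Let $\Delta$ be a trivariate polynomial of constant degree that interpolates the local rule.

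Let $\mathrm{eq}$ and $\mathrm{succ}$ be the multilinear extensions of equality and of the cyclic successor relation on $\{0,1\}^s$. The first is a product of $s$ factors. The second is a sum of $s+1$ products, one for each length of the carry. So both can be evaluated in polynomial time.

Let $P_i$ be the multilinear extension of the configuration at time $i$. The initial configuration is constant outside $O(|x|)$ cells, so $P_0$ can be evaluated in polynomial time. Put
\[
H_i(z,u,v,w)=\mathrm{eq}(z,v)\,\mathrm{succ}(u,v)\,\mathrm{succ}(v,w)\,\Delta\big(P_i(u),P_i(v),P_i(w)\big).
\]
Then $P_{i+1}(z)=\sum_{u,v,w\in\{0,1\}^s}H_i(z,u,v,w)$.

Form a list that starts with $P_0$. After $P_i$, list $H_i$, and then the $3s$ polynomials obtained by summing the variables of $u,v,w$ over $\{0,1\}$ one at a time. The last of these is $P_{i+1}$. Regard all entries as polynomials in $m=4s$ variables. Their total degrees are $O(s)$, and each value of an entry is computed from at most three values of the previous entry. Repeat $P_{2^s}$ at the end until the last index is a power of two. The parameters $m,d,\tau$ do not depend on $\F$. \qed

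\section{Classical Questions Case}\label{app:classical}

We prove Theorem~\ref{thm:classical}. The class contains \class{PSPACE} by the classical protocol of \cite{IKM09}. For the other direction we first convert approximate feasibility into exact feasibility, using a contraction from \cite{DR09}.

\begin{lemma}\label{lem:couple}
Let $\rho$ be a bipartite state with marginals $\rho_1,\rho_2$, let $\alpha_1,\alpha_2$ be states, and put $\varepsilon_i=\frac12\|\rho_i-\alpha_i\|_1$. There is a state $\rho'$ with marginals $\alpha_1,\alpha_2$ such that, for all $0\le R\le I$,
\[
\ip R{\rho'}\ge\ip R\rho-2\sqrt{2\varepsilon_1}-2\sqrt{2\varepsilon_2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the positive part of $\rho_i-\alpha_i$. Put $G_i=\alpha_i^{1/2}(\alpha_i+\Delta_i)^{-1/2}$, with the inverse taken on the support. Then $\|G_i\|\le1$ and $G_i\rho_iG_i^*\le\alpha_i$. With $\bar G_i=(G_i+G_i^*)/2$,
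\[
\ip{I-\bar G_i}{\rho_i}\le\ip{I-\bar G_i}{\alpha_i+\Delta_i}=1+\varepsilon_i-\tr\big(\alpha_i^{1/2}(\alpha_i+\Delta_i)^{1/2}\big)\le\varepsilon_i .
\]
So $G_i$ moves a purification of $\rho$ by at most $\sqrt{2\varepsilon_i}$. It follows that $\tilde\rho=(G_1\otimes G_2)\rho(G_1\otimes G_2)^*$ satisfies the required inequality. Its marginals satisfy $\tilde\rho_i\le\alpha_i$. If $\tr\tilde\rho<1$, add $(\alpha_1-\tilde\rho_1)\otimes(\alpha_2-\tilde\rho_2)/(1-\tr\tilde\rho)$ to it. The result is $\rho'$.
\end{proof}

Let the questions $(y,z)$ have distribution $\pi$. A no-signaling strategy is a family of answer states $\rho^{yz}$ whose marginals are states $\alpha^y$ and $\beta^z$. Its acceptance probability is $\E_\pi\ip{R^{yz}}{\rho^{yz}}$ for some operators $0\le R^{yz}\le I$. Let $\mathrm{val}$ be the optimum. For an integer $K\ge1$, define the equilibrium value
\[
\mu^\star=\max_{\rho,\alpha,\beta}\ \min_{0\le\Pi_1^{yz},\Pi_2^{yz}\le I}\ \E_\pi\Big[\ip{R^{yz}}{\rho^{yz}}-K\ip{\Pi_1^{yz}}{\rho_1^{yz}-\alpha^y}-K\ip{\Pi_2^{yz}}{\rho_2^{yz}-\beta^z}\Big],
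\]
where $\rho^{yz},\alpha^y,\beta^z$ now range over unconstrained density operators. Since $2\sqrt{2\varepsilon}\le K\varepsilon+2/K$, Lemma~\ref{lem:couple} gives $\mathrm{val}\le\mu^\star\le\mathrm{val}+4/K$.

Run one copy of the matrix multiplicative weight update method for each of these density operators. In every round, let the $\Pi_i^{yz}$ be the best responses, which are projections onto positive eigenspaces. The gain matrices for $\rho^{yz}$, $\alpha^y$ and $\beta^z$ are
\[
R^{yz}-K\,\Pi_1^{yz}\otimes I-K\,I\otimes\Pi_2^{yz},\qquad K\E[\Pi_1^{yz}\mid y],\qquad K\E[\Pi_2^{yz}\mid z].
\]
Each has norm at most $3K$. If the answers have $n$ qubits in total, each copy therefore has average regret $O(K\sqrt{n/T})$ after $T$ rounds \cite{Kal07}. Add these bounds with the weights $\pi(y,z)$, $\pi(y)$ and $\pi(z)$. For a suitable $T=O(K^4n)$, the average payoff then lies in $[\mu^\star-1/K,\mu^\star]$.

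A polynomial $K$ suffices to decide the language. Each round consists of matrix arithmetic, matrix exponentials and spectral decompositions, and the copies run in parallel. Question pairs of total probability at most $1/K$ may be discarded so that all remaining probabilities are at least $2^{-\mathrm{poly}(|x|)}$. The operations can then be carried out to the required precision as in \cite{JJUW10,GW13}. The computation is in $\class{NC(poly)}=\class{PSPACE}$. \qed

\end{document}
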